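\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Global Stabilization of the BBM-Burgers' Equation by Linear Boundary Feedback Control Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, linear Neumann boundary feedback is shown to stabilize the Benjamin-Bona-Mahony-Burgers' (BBM-B) equation exponentially around a constant steady state $w_d$, for initial data of any size in $H^1$. The result holds for all positive values of the dispersion $\mu$ and the viscosity $\nu$, provided both gains exceed $|1+w_d|/\nu$. In particular, the cubic terms can be deleted from the control laws of Kundu and Pani for every choice of their parameters. Their decay rate is retained, with a prefactor depending on the size of the data. For arbitrary positive gains, all $H^1$ solutions are global and bounded. For compatible $H^2$ data, this remains true when the gains vanish. The proofs rest on a one-sided bound for the boundary values and on the decrease of the distance to a convex set.
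\end{abstract}

\section{Introduction}
Consider the BBM-B equation $u_t-\mu u_{xxt}-\nu u_{xx}+u_x+uu_x=0$ on $(0,1)$, where $\mu,\nu>0$. It is a dissipative version of the long wave model of \cite{bbm}. Given a constant steady state $w_d\in\mathbb R$, put $w=u-w_d$ and $a=1+w_d$. Under Neumann boundary control, $w$ satisfies
\begin{align}
&w_t-\mu w_{xxt}-\nu w_{xx}+(a+w)w_x=0,\qquad x\in(0,1),\ t>0,\label{pde}\\
&w_x(0,t)=v_0(t),\qquad w_x(1,t)=v_1(t),\qquad w(x,0)=w_0(x).\label{bc}
\end{align}
For $w_d\ge0$ and any $c_0,c_1>0$, Kundu and Pani \cite{kp} proved global exponential stabilization under the laws
\begin{equation}\label{cubic}
v_i(t)=\frac{(-1)^i}{\nu}\Big((a+c_i)w(i,t)+\frac{2}{9c_i}w^3(i,t)\Big),\qquad i=0,1.
\end{equation}
We ask whether the cubic terms are needed. Thus we study the linear laws
\begin{equation}\label{lin}
v_0(t)=k_0w(0,t),\qquad v_1(t)=-k_1w(1,t),\qquad k_0,k_1\ge0.
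\end{equation}
The energy identity for \eqref{pde} contains the flux $\frac13(w^3(0,t)-w^3(1,t))$. No linear gain absorbs it at large amplitude, so even global existence is in question.

For Burgers' equation ($\mu=0$), linear boundary feedback and large data are treated in \cite{bgs} and \cite{lmt}, and the maximum principle is available. Cubic laws were introduced by Krstic \cite{krstic} to absorb the flux; see also \cite{bk}. They are still used in the recent work \cite{sk}. For $\mu>0$, the maximum principle is lost at large amplitude. On the line it holds when the transport speed stays below $\nu/\sqrt\mu$ in absolute value, see Lucier \cite{lucier}.

For the BBM-B equation, the closest results are those of \cite{kp} and of \cite{hfa}, where $\mu=1$ and one end carries a Dirichlet condition. For $\nu=0$, Rosier \cite{rosier} cancels the flux by a quadratic feedback for $u_{xt}$, and his convergence result is made unconditional in \cite{cgn}. Under some other boundary conditions, BBM-B solutions blow up in finite time \cite{ky}. On the line, Li and Stanislavova \cite{ls} prove stability of kinks under large perturbations, subject to spectral conditions. We know of no earlier global existence or stabilization result for \eqref{pde}, \eqref{bc}, \eqref{lin} with fixed gains and data of arbitrary size.

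For all $\mu,\nu>0$, we prove the following.
\begin{itemize}
\item If $k_0,k_1>0$, every $H^1$ solution is global and bounded. For $H^2$ data satisfying the boundary conditions, the gains may also vanish. This covers the uncontrolled Neumann problem (Theorem \ref{thm:bdd}).
\item If $k_0,k_1>|a|/\nu$, every $H^1$ solution decays exponentially, uniformly for bounded sets of data (Theorem \ref{thm:stab}). This applies to the linear part of \eqref{cubic} for all $c_0,c_1>0$, with a rate no smaller than the one in \cite{kp}.
\end{itemize}
Some condition on the gains is needed for decay, see Remark \ref{rem:unst}.

We test the equation with a family of decreasing functions of exponential type. By convexity of the flux, the resulting functionals satisfy closed Riccati inequalities. A continuation from very steep test functions to the Green's function, or a near relative of it, then bounds the inflow value. Test functions have been combined with the sign of the flux before, to prove blow-up in \cite{ky} and unique continuation in \cite{rz}. When $|a|<\nu/\sqrt\mu$, a second argument shows that the limit set lies in Lucier's regime. It uses the Schr\"odinger-type quadratic form that also appears in \cite{ls}, but the reference state is the projection of the solution onto a convex set.

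We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2$, $\norm{\cdot}_m$ for the norm of $H^m$, and $s^\pm=\max\{\pm s,0\}$. Time is often suppressed, and $w(0)$ always means a boundary value. Set
\[
\cA(v,\chi)=(v_x,\chi_x)+k_0v(0)\chi(0)+k_1v(1)\chi(1),\qquad \cE(v,\chi)=(v,\chi)+\mu\cA(v,\chi).
\]
A \emph{solution} is a function $w\in C^1([0,T);H^1)$ with initial value $w_0$ such that
\begin{equation}\label{weak}
\cE(w_t,\chi)+\nu\cA(w,\chi)+(yw_x,\chi)=0\quad\forall\chi\in H^1,\qquad y:=a+w.
\end{equation}
This is the weak formulation of \cite{kp} without the cubic terms. The choice $\chi=w$ gives
\begin{equation}\label{energy}
\frac12\frac{d}{dt}\cE(w,w)+\nu\cA(w,w)=\frac a2\big(w^2(0)-w^2(1)\big)+\frac13\big(w^3(0)-w^3(1)\big).
\end{equation}

\paragraph{Scaling and reflection.}
Measure $x$ in units of $\sqrt\mu$, $t$ in units of $\mu/\nu$, and $w$ and $a$ in units of $\nu/\sqrt\mu$. Then $\mu=\nu=1$, the gains are multiplied by $\sqrt\mu$, and the right endpoint becomes $\ell=1/\sqrt\mu$. The condition $k_i>|a|/\nu$ becomes $k_i>|a|$. \emph{We use these units from now on, except in the statements of the two theorems and where indicated.} The reflection
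\begin{equation}\label{refl}
w(x,t)\mapsto-w(\ell-x,t),\qquad (a,k_0,k_1)\mapsto(-a,k_1,k_0)
\end{equation}
maps solutions to solutions.

\paragraph{Local solutions.}
Define $G:L^2\to H^2$ by $\cE(Gf,\chi)=(f,\chi)$ for all $\chi\in H^1$. Then \eqref{weak} is the ordinary differential equation $w_t=-w+G(w-yw_x)$ in $H^1$, whose right hand side is Lipschitz on bounded sets. Hence there is a unique maximal solution on some $[0,T^*)$. It depends continuously on $w_0$, and $T^*=\infty$ if it stays bounded in $H^1$. Moreover,
\begin{equation}\label{duh}
w(\cdot,t)=e^{-t}w_0+\int_0^te^{s-t}G(w-yw_x)(\cdot,s)\,ds .
\end{equation}
Call $w_0\in H^2$ \emph{compatible} if $w_0'(0)=k_0w_0(0)$ and $w_0'(\ell)=-k_1w_0(\ell)$. For such data, \eqref{duh} shows that the solution stays in $H^2$ and satisfies the boundary conditions pointwise. For a $C^1$ functional $\Phi$ on $H^1$, we denote by $\dot\Phi$ its derivative along solutions.

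Section 2 contains the global existence and boundedness result. Stabilization is proved in Section 3, and Section 4 lists some remaining questions.

\section{Global existence and boundedness result}
In this section, $a\in\mathbb R$ and $k_0,k_1\ge0$ are arbitrary.

\subsection{A family of test functions}
For $r\ge1$, put $\beta=r-1/r$ and let $q$ solve
\begin{equation}\label{q}
q'=q^2-\beta q-1=(q-r)(q+1/r),\qquad q(\ell)=\max\{r,\,k_1+\beta\}.
\end{equation}
Solving backward from $x=\ell$, we see that $q$ exists on $[0,\ell]$, depends continuously on $r$, and satisfies $r\le q\le r+k_1$. Define
\[
\phi(x)=\phi_r(x)=\exp\Big(-\int_0^xq\Big),\qquad
\av{v}=\av{v}_r=\int_0^\ell vq\phi\,dx+v(\ell)\phi(\ell).
\]
Thus $\av{\cdot}$ is the mean for a probability measure with an atom at $\ell$. Further, set
\[
\lambda=k_0+q(0)\ge r,\qquad \kappa=\cA(1,\phi)=k_0+k_1\phi(\ell),\qquad \gamma=\cE(1,\phi)=(1,\phi)+\kappa>0,
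\]
and define two functions on $[0,\ell]$ by
\[
h=\frac1q,\quad n=1-\frac\beta\lambda\quad\text{on }[0,\ell),\qquad
h(\ell)=0,\quad n(\ell)=1-\frac{q(\ell)-k_1}{\lambda}.
\]

\begin{lemma}\label{lem:test}
For $v\in H^1$, there holds
\begin{equation}\label{ids}
(v_x,\phi)=\av v-v(0),\qquad (v,\phi)=\av{hv},\qquad \cE(v,\phi)=\lambda\big(v(0)-\av{(1-n)v}\big).
\end{equation}
Moreover,
\begin{equation}\label{hn}
0\le h\le rn,\qquad n\le1,\qquad \lambda\av n=\gamma=\av h+\kappa.
\end{equation}
For $r=1$, there is $\varepsilon\in[0,e^{-\ell}]$, with $\varepsilon=0$ if $k_1\ge1$, such that
\begin{equation}\label{r1}
\cE(v,\phi_1)=\lambda\big(v(0)-\varepsilon v(\ell)\big).
\end{equation}
\end{lemma}
\begin{proof}
The first two identities follow from $\phi'=-q\phi$. By \eqref{q}, $\phi-\phi''=-\beta q\phi$. Integration by parts therefore gives $\cE(v,\phi)=\lambda v(0)-\av{gv}$, where $g=\beta$ on $[0,\ell)$ and $g(\ell)=q(\ell)-k_1=\max\{r-k_1,\beta\}$. This is the third identity, as $g=\lambda(1-n)$.

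Since $g\ge0$ and $g+h\le r\le\lambda$, we have $n\le 1$ and $rn\ge r-g\ge h$. Taking $v=1$ in \eqref{ids} completes \eqref{hn}.

Finally, let $r=1$. Then $\beta=0$ and $g(\ell)=(1-k_1)^+$. If $k_1<1$, then $q\equiv1$ and $\phi(\ell)=e^{-\ell}$. This proves \eqref{r1}.
\end{proof}

Our basic functional is the following average of the transport speed $y=a+w$:
\[
Y=Y_r(w)=\cE(y,\phi_r)/\gamma .
\]
Since $\norm{\phi'}^2\le\max q\le r+k_1$ and $\gamma\ge k_0$, we have
\begin{equation}\label{sqrt}
|Y_r(w)-a|\le C\sqrt r\,\norm w_1\qquad\text{if }k_0>0,
\end{equation}
with $C$ independent of $r$.

\begin{lemma}\label{lem:ric}
Let $\xi=y-Y$. Then $\xi(0)=\av{(1-n)\xi}$ and
\begin{equation}\label{exact}
\gamma\dot Y=-\kappa(Y-a)+\av{h\xi}+Y\big(\xi(0)-\av\xi\big)+\tfrac12\big(\xi^2(0)-\av{\xi^2}\big).
\end{equation}
Consequently,
\begin{align}
\gamma\dot Y&\le\frac{\gamma}{2\lambda}(Y-\lambda)^2+\kappa\Big(a-\frac\lambda2\Big),\label{ric1}\\
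\gamma\dot Y&\le\kappa\Big(a-\frac Y2\Big)\qquad\text{whenever } r\le Y\le\lambda.\label{ric2}
\end{align}
\end{lemma}
\begin{proof}
By definition, $\cE(\xi,\phi)=0$. This gives the formula for $\xi(0)$, and also
\[
\cA(w,\phi)=\kappa(Y-a)+\cA(\xi,\phi)=\kappa(Y-a)-\av{h\xi}.
\]
With $\chi=\phi$, equation \eqref{weak} reads
\begin{equation}\label{Ldot}
\frac{d}{dt}\cE(w,\phi)=-\cA(w,\phi)+\tfrac12\big(y^2(0)-\av{y^2}\big),
\end{equation}
and \eqref{exact} follows.

By \eqref{hn}, we may write $h=n\eta$ with $0\le\eta\le r$, and then $\kappa=\av{n(\lambda-\eta)}$. Now $\xi(0)-\av\xi=-\av{n\xi}$, and $\xi^2(0)\le\av{(1-n)\xi^2}$ by Jensen's inequality. Hence
\[
\gamma\dot Y+\kappa(Y-a)\le\big\langle n\big((\eta-Y)\xi-\tfrac12\xi^2\big)\big\rangle\le\tfrac12\av{n(Y-\eta)^2}.
\]
If $r\le Y\le\lambda$, then $(Y-\eta)^2\le Y(\lambda-\eta)$, which gives \eqref{ric2}. For every $Y$, we have $(Y-\eta)^2\le(Y-\lambda)^2+(2Y-\lambda)(\lambda-\eta)$, which gives \eqref{ric1}.
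\end{proof}

\subsection{A one-sided bound at the boundary}
We assume one of the following:
\begin{itemize}
\item[(H1)] $k_0,k_1>0$ and $\norm{w_0}_1\le R_0$;
\item[(H2)] $k_0,k_1\ge0$, $w_0$ is compatible and $\norm{w_0}_2\le R_0$.
\end{itemize}
In the rest of this section, $c$ and $C$ are positive constants depending only on $a,k_0,k_1,\ell$ and $R_0$.

\begin{lemma}\label{lem:ladder}
Assume (H1) or (H2). Let $T<T^*$ and $R=1+\max_{[0,T]}\norm w_1$. Then
\[
w(0,t)\le e^{-\ell}w(\ell,t)^++C\sqrt R,\qquad 0\le t\le T.
\]
\end{lemma}
\begin{proof}
Put $L_r(t)=\cE(w(\cdot,t),\phi_r)$. We bound $L_r$ from above for one large $r$ and then descend to $r=1$.

First, $Y_r(w_0)/\lambda\to0$ as $r\to\infty$, uniformly in the data. Under (H1), this follows from \eqref{sqrt}. Under (H2), it follows from
\[
|L_r(0)|=|(w_0-w_0'',\phi)|\le Cr^{-1/2},\qquad \lambda\gamma\ge r\int_0^\ell e^{-(r+k_1)x}dx\to1.
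\]
Fix $r_1\ge\max\{1,2|a|\}$, independent of $T$, such that $Y_{r_1}(w_0)<\lambda$ for all admissible data. For $r=r_1$, \eqref{ric1} gives $\frac{d}{dt}(\lambda-Y)^{-1}\le1/(2\lambda)$ as long as $Y<\lambda$. So $Y$ never reaches $\lambda$, and $L_{r_1}\le C$ on $[0,T^*)$.

Next, \eqref{ids} and \eqref{hn} yield
\[
|\cE(v,\phi)/\lambda-v(0)|\le(1-\gamma/\lambda)^{1/2}\av{v^2}^{1/2}.
\]
The density $q\phi$ and the mass $\phi(\ell)$ are positive and continuous for $(r,x)\in[1,r_1]\times[0,\ell]$. Hence there are $\rho<1$ and $\delta>0$ such that
\begin{equation}\label{cone}
|\cE(v,\phi_s)/\lambda_s-v(0)|\le\rho\,\av{v^2}_r^{1/2}\qquad\text{for }r,s\in[1,r_1],\ |r-s|\le\delta,
\end{equation}
where $\lambda_s$ is the value of $\lambda$ for the parameter $s$.

For such $r$ and $s$, suppose that $L_s\le C\sqrt R$ on $[0,T]$. We claim the same for $L_r$, with a larger $C$. Let $t$ be a maximum point of $L_r$ on $[0,T]$. We may assume that $t>0$ and $L_r(t)>0$. At this time, put $b=w(0)$ and $N=\av{w^2}_r^{1/2}$. By \eqref{Ldot},
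\[
0\le L_r'(t)\le\tfrac12(b^2-N^2)+CR,
\]
so $N\le|b|+C\sqrt R$. Applying \eqref{cone} to $\phi_r$ and to $\phi_s$, we obtain
\[
-b\le\rho N,\qquad b\le\rho N+C\sqrt R.
\]
Thus $|b|\le\rho|b|+C\sqrt R$. It follows that $|b|+N\le C\sqrt R$, and \eqref{cone} proves the claim.

After finitely many steps, $L_1\le C\sqrt R$. An appeal to \eqref{r1} ends the proof.
\end{proof}

\begin{theorem}\label{thm:bdd}
Let $\mu,\nu>0$ and $a\in\mathbb R$, and assume (H1) or (H2). Then the solution of \eqref{weak} is global, and
\[
\sup_{t\ge0}\norm{w(\cdot,t)}_1\le C(\mu,\nu,a,k_0,k_1,R_0).
\]
\end{theorem}
\begin{proof}
Let $T$ and $R$ be as in Lemma \ref{lem:ladder}. Split the cubic flux into its incoming and outgoing parts,
\[
X_{\rm in}=(w(0)^+)^3+(w(\ell)^-)^3,\qquad X_{\rm out}=(w(\ell)^+)^3+(w(0)^-)^3.
\]
Lemma \ref{lem:ladder}, its image under \eqref{refl}, and convexity give $X_{\rm in}\le e^{-\ell}X_{\rm out}+CR^{3/2}$. Therefore
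\[
w^3(0)-w^3(\ell)=X_{\rm in}-X_{\rm out}\le-\frac{1-e^{-\ell}}{1+e^{-\ell}}\big(|w(0)|^3+|w(\ell)|^3\big)+CR^{3/2}.
\]
Up to a constant, the negative cubic terms absorb any multiple of $w^2(0)+w^2(\ell)$. Hence \eqref{energy} yields
\[
\frac12\frac d{dt}\cE(w,w)+\norm{w_x}^2+w^2(0)+w^2(\ell)\le CR^{3/2}\qquad\text{on }[0,T].
\]
The last three terms on the left sum to at least $c\,\cE(w,w)$. By Gronwall's inequality, $R^2\le CR^{3/2}$. So $R$ is bounded independently of $T$, and $T^*=\infty$.
\end{proof}

\section{Stabilization result}
Except in Remark \ref{rem:unst}, we now assume that $k_0,k_1>|a|$. Let $S(t)$ be the solution semigroup on $H^1$ and let $\mathcal B\subset H^1$ be a ball. Denote by $\Omega$ the set of all limits of sequences $S(t_j)w_j$ with $t_j\to\infty$ and $w_j\in\mathcal B$. Our aim is to show that $\Omega=\{0\}$.

\begin{lemma}\label{lem:omega}
The set $\Omega$ is nonempty and compact, and it attracts $\mathcal B$ uniformly. Each of its points lies on a solution defined for all $t\in\mathbb R$ with values in $\Omega$. In particular, $\dot\Phi=0$ at every point where a $C^1$ functional $\Phi$ attains its maximum over $\Omega$.
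\end{lemma}
\begin{proof}
By Theorem \ref{thm:bdd} and \eqref{duh}, $S(t)\mathcal B\subset e^{-t}\mathcal B+\mathcal C$, where $\mathcal C$ is a closed ball of $H^2$ and hence compact in $H^1$. So every sequence $S(t_j)w_j$ as above has a subsequence converging to a point of $\mathcal C$. This gives compactness and attraction. Extracting limits of $S(t_j\pm t)w_j$ shows that $S(t)\Omega=\Omega$, and the rest follows. This argument is standard, see \cite[Chapter I]{temam}.
\end{proof}

\subsection{Boundary values on the limit set}
When $a$ is large and close to $k_0$, inequality \eqref{ric2} is not sufficient. The next lemma also uses the derivative of $Y_r$ with respect to $r$.

\begin{lemma}\label{lem:touch}
Let $k_1\ge1$ and $1\le r\le k_0$. Suppose that $Y_r(w)=2k_0$, and that $Y_s(w)\le2k_0$ for all $s>r$ close to $r$. Then $\dot Y_r(w)<0$.
\end{lemma}
\begin{proof}
Since $k_1\ge1$, we have $q(\ell)=k_1+\beta$ for every value of the parameter, and $n=\gamma/\lambda$ is constant on $[0,\ell]$. Put
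\[
d=y(0)-\av y,\qquad D^2=\av{y^2}-\av y^2,\qquad D\ge0.
\]
Then $Y=y(0)+\beta d/\gamma$. We first show that
\begin{equation}\label{dD}
d\le(1-r^{-2})D.
\end{equation}
Let $\partial$ denote differentiation with respect to $\beta$, which increases with $r$. From \eqref{q}, $(\partial q)'=(2q-\beta)\partial q-q$ and $\partial q(\ell)=1$. Thus
\[
\partial q(x)=e^{-\int_x^\ell(2q-\beta)}+\int_x^\ell q(s)e^{-\int_x^s(2q-\beta)}ds\in[0,1],
\]
because $0<q\le2q-\beta$. With $Z(x)=\int_0^x\partial q$, we have $\partial\phi=-Z\phi\le0$, and so $\partial\gamma\le0$.

Furthermore, $\partial\av v=\av{\sigma v}$ for every fixed $v$, where $\sigma=hZ'-Z$. In particular, $\av\sigma=0$. By \eqref{ids}, $\av{Z^2}=2\av{hZZ'}$, and therefore
\[
\av{\sigma^2}=\av{(hZ')^2}\le r^{-2}.
\]
(This identity is the hazard rate formula for Fisher information of \cite{ej}.) Hence $|\partial\av y|\le D/r$. If $d>0$, the hypothesis gives
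\[
0\ge\gamma\,\partial Y=d\Big(1-\frac{\beta\,\partial\gamma}{\gamma}\Big)-\beta\,\partial\av y\ge d-\frac\beta rD.
\]
This proves \eqref{dD}, which is trivial for $d\le0$.

Write $\bar h=\av h$. Since $\av\xi=-d/n$ and $\xi(0)=d-d/n$, identity \eqref{exact} becomes
\[
\gamma\dot Y+\kappa(2k_0-a)=\Big(2k_0-\frac{\bar h}{n}\Big)d-\frac{d^2}{n}+\frac{d^2-D^2}{2}+\av{(h-\bar h)\xi}.
\]
As $0\le h\le1/r$, the last term is at most $D/(2r)\le D^2/(2r^2)+1/8$. If $d\le0$, the right hand side is at most $1/8$, because $\bar h\le rn\le2k_0n$ and $n\le1$. If $d>0$, its last two terms sum to at most $1/8$ by \eqref{dD}. In both cases, using $a<k_0$ and $\kappa=(k_0+q(0))n-\bar h$, we arrive at
\[
\gamma\dot Y\le-\kappa k_0+\frac{(2k_0n-\bar h)^2}{4n}+\frac18=-k_0q(0)n+\frac{\bar h^2}{4n}+\frac18.
\]
Here $\bar h^2\le rn\cdot r^{-1}=n$. Also, $\gamma\ge k_0$ and $k_0,q(0)\ge1$ imply
\[
k_0q(0)n\ge\frac{k_0^2q(0)}{k_0+q(0)}\ge\frac12.
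\]
Hence $\gamma\dot Y\le-1/8$.
\end{proof}

\begin{lemma}\label{lem:inflow}
Let $w\in\Omega$. If $|a|\ge1$, then $y(0)<2k_0$. If $|a|<1$, then
\begin{equation}\label{inflow}
y(0)-B\le e^{-\ell}\big(y(\ell)-B\big)^+,\qquad\text{where }B=1+a^+.
\end{equation}
\end{lemma}
\begin{proof}
Define the barrier
\[
B_r=k_0+\max\{r,k_0\}\quad\text{if }|a|\ge1,\qquad B_r=r+a^+\quad\text{if }|a|<1.
\]
We claim that $\max_\Omega Y_r<B_r$ for all $r\ge1$. Both sides are continuous in $r$, and the inequality holds for large $r$ by \eqref{sqrt}. If it fails somewhere, let $r$ be the largest parameter with equality, and let $w\in\Omega$ be a maximizer. Then $\dot Y_r(w)=0$ by Lemma \ref{lem:omega}.

If $|a|<1$, or if $|a|\ge1$ and $r\ge k_0$, then $r\le B_r\le\lambda$ and $B_r>2a$. So $\dot Y_r(w)<0$ by \eqref{ric2}. In the remaining case, $k_1>1$, $r<k_0$ and $B_s=2k_0$ for $s$ near $r$. Then $\dot Y_r(w)<0$ by Lemma \ref{lem:touch}. These contradictions prove the claim.

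For $r=1$, the claim says that $\cE(y-B_1,\phi_1)<0$ on $\Omega$. Both assertions now follow from \eqref{r1}.
\end{proof}

\subsection{Distance to a convex set}
If $|a|<1$, the gains may be arbitrarily small, and \eqref{inflow} does not make the energy decrease. We replace the energy by the squared distance to a convex set.

For $v\in H^2$, put
\[
m=v-v'',\qquad m_0=k_0v(0)-v'(0),\qquad m_1=k_1v(\ell)+v'(\ell),
\]
so that
\begin{equation}\label{dual}
\cE(v,\chi)=(m,\chi)+m_0\chi(0)+m_1\chi(\ell).
\end{equation}
The map $v\mapsto(m,m_0,m_1)$ is an isomorphism of $H^2$ onto $L^2\times\mathbb R^2$. For $M\ge0$ and $\tilde k_i=\min\{k_i,1\}$, define
\[
K_M=\big\{v\in H^2:\ |m|\le M\text{ a.e.},\ |m_0|\le\tilde k_0M,\ |m_1|\le\tilde k_1M\big\}.
\]
This set is convex and weakly compact in $H^2$, hence compact in $H^1$.

\begin{lemma}\label{lem:K}
If $v\in K_M$, then $|v|+|v'|\le M$ on $[0,\ell]$. If in addition $m_0=m_1=0$, then $|v|+|v'|\le\vartheta M$, where $\vartheta<1$ depends only on $k_0,k_1$ and $\ell$.
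\end{lemma}
\begin{proof}
Let $P=v+v'$ and $Q=v-v'$, so that $|v|+|v'|=\max\{|P|,|Q|\}$. From $P-P'=Q+Q'=m$, we get
\[
|P(x)|\le e^{x-\ell}|P(\ell)|+(1-e^{x-\ell})M,\qquad |Q(x)|\le e^{-x}|Q(0)|+(1-e^{-x})M.
\]
At the endpoints,
\[
(1+k_1)P(\ell)=(1-k_1)Q(\ell)+2m_1,\qquad(1+k_0)Q(0)=(1-k_0)P(0)+2m_0.
\]
Note that $|1-k_i|+2\tilde k_i=1+k_i$ and $\tilde k_i>0$. If $N=\max(|v|+|v'|)$ exceeded $M$, we would have $|P(\ell)|,|Q(0)|<N$. Then $|P|,|Q|<N$ everywhere, which is impossible. Hence $N\le M$.

If $m_0=m_1=0$, then $|P(\ell)|\le\frac{|1-k_1|}{1+k_1}M$ and $|Q(0)|\le\frac{|1-k_0|}{1+k_0}M$. This gives the second assertion.
\end{proof}

\begin{lemma}\label{lem:dist}
Let $|a|<1$ and $M=1-|a|$. Then $\Omega\subset K_M$.
\end{lemma}
\begin{proof}
For $w\in H^1$, let $v$ be its projection onto $K_M$ in the inner product $\cE$, and put $z=w-v$. As for any closed convex set in a Hilbert space, $V(w)=\frac12\cE(z,z)$ is $C^1$ with derivative $\cE(z,\cdot)$. By Lemma \ref{lem:omega}, it suffices to prove that $\dot V(w)<0$ whenever $w\in\Omega$ and $z\ne0$.

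\emph{Step 1: the derivative of $V$.}
The point $v$ maximizes $\cE(\cdot,z)$ over $K_M$. By \eqref{dual}, this forces
\begin{equation}\label{bang}
m=M\text{ a.e. on }\{z>0\},\quad m_0=\tilde k_0M\text{ if }z(0)>0,\quad m_1=\tilde k_1M\text{ if }z(\ell)>0.
\end{equation}
Put $p=z^+$, $U=a+v$, $\zeta=M-v$ and $Q=v-v'$. Below, the subscripts $0$ and $\ell$ on a function other than $m$ denote its boundary values. By Lemma \ref{lem:K},
\begin{equation}\label{zeta}
|U|\le1,\qquad|Q|\le M,\qquad|\zeta'|\le\min\{\zeta,1\},\qquad\zeta-U\zeta'\ge0.
\end{equation}
From \eqref{weak}, $\dot V=I^++I^-$, where $I^+=-\cA(w,p)-(yw_x,p)$ and $I^-$ is the same expression with $-z^-$ in place of $p$. The reflection \eqref{refl} preserves all our hypotheses and turns $I^-$ into $I^+$. It is therefore enough to show that $I^+<0$ when $p\ne0$.

By \eqref{dual} and \eqref{bang}, $\cA(v,p)=(\zeta,p)+M(\tilde k_0p_0+\tilde k_1p_\ell)$. Inserting $w=v+z$ and integrating by parts, we obtain
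\begin{equation}\label{I}
I^+\le-\cA(p,p)+\frac12\int_0^\ell\zeta'p^2-\int_0^\ell(\zeta-U\zeta')p-\tilde k_0Mp_0+F_0-F_\ell,
\end{equation}
where $F=\frac13p^3+\frac12Up^2$.

\emph{Step 2: the boundary flux.}
With $B=1+a^+$, put $H=B-U=\zeta+|a|+a^-$ and $\hat p=\min\{p_0,H_0\}$. Then
\begin{equation}\label{phat}
0\le\hat p\le p_0,\qquad \hat p\le\min\{\zeta_0,p_0\}+2|a|.
\end{equation}
We claim that
\begin{equation}\label{flux}
F_0-F_\ell\le\Big(\frac12+\frac{|a|}3\Big)\hat p^2+\frac12U_\ell^-p_\ell^2.
\end{equation}
Note that $0\le\frac B3+\frac U6\le\frac12+\frac{|a|}3$. If $y_0\le B$, then $\hat p=p_0\le B-U_0$. Hence $F_0\le(\frac B3+\frac{U_0}6)\hat p^2$, and \eqref{flux} follows.

If $y_0>B$, set $\psi=y-B$. By \eqref{inflow}, $0<\psi_0\le e^{-\ell}\psi_\ell$. Thus $p=H+\psi$ at both endpoints, and there
\[
F=H^2\Big(\frac B3+\frac U6\Big)+\Big[H\psi\Big(B+\frac\psi2\Big)+\frac B2\psi^2+\frac13\psi^3\Big].
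\]
Since $|H'|\le H$ by \eqref{zeta}, we have $H_0\le e^\ell H_\ell$, and so $H_0\psi_0\le H_\ell\psi_\ell$. The bracket is therefore no larger at $0$ than at $\ell$. As $\hat p=H_0$, we again obtain \eqref{flux}.

\emph{Step 3: the components of $\{p>0\}$.}
Let $J$ be a connected component of $\{p>0\}$ in $[0,\ell]$, with endpoints $x_1<x_2$. On $J$, we have $\zeta''=\zeta$ by \eqref{bang}. Put
\[
D_J=\int_J(p')^2,\qquad e_J=p^2(x_2),\qquad T_J=-D_J-k_1e_J+\frac12\int_J\zeta'p^2+\frac12U_\ell^-e_J.
\]
Note that $e_J=0$ unless $\ell\in J$. By \eqref{I} and \eqref{flux},
\begin{equation}\label{I2}
I^+\le\sum_JT_J-\int_0^\ell(\zeta-U\zeta')p-k_0p_0^2-\tilde k_0Mp_0+\Big(\frac12+\frac{|a|}3\Big)\hat p^2.
\end{equation}
We show that $T_J<0$ for every $J$, and that
\begin{equation}\label{TJ}
T_J\le-\tfrac12(D_J+k_1e_J)
\end{equation}
whenever $0\in J$.

The term $\int_J\zeta'p^2$ is estimated in the manner of Bargmann \cite{barg}. Since $(e^{-x}\zeta')'=e^{-x}(\zeta-\zeta')\ge0$ on $J$, we have $\zeta'(x)\le\zeta'(x_2)e^{x-x_2}$ there.

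If $\ell\notin J$, then $p^2(x)\le(x_2-x)D_J$. Hence $\int_J\zeta'p^2\le D_J$, and \eqref{TJ} holds.

Let $\ell\in J$. The relation $m_1=\tilde k_1M$ gives
\begin{equation}\label{end}
(1+k_1)\zeta'_\ell=k_1Q_\ell-\tilde k_1M\le(k_1-1)^+,\qquad(1+k_1)v_\ell=Q_\ell+\tilde k_1M.
\end{equation}
By the Cauchy-Schwarz inequality, $p^2(x)\le(k_1^{-1}+\ell-x)(D_J+k_1e_J)$. Therefore
\[
\int_J\zeta'p^2\le\frac{(k_1-1)^+}{k_1}(D_J+k_1e_J)\le D_J+(k_1-1)^+e_J.
\]
If $v_\ell\ge0$, then $U_\ell^-\le|a|\le\tilde k_1$. Since $(k_1-1)^++\tilde k_1=k_1$, we get \eqref{TJ}.

Suppose instead that $v_\ell<0$. Then $0\notin J$. Indeed, otherwise $m,m_0,m_1$ would all be positive, and \eqref{dual} with $\chi=v^-$ would give $v\ge0$. By \eqref{end}, $Q_\ell<0$. The function $\zeta-\zeta'=M-Q$ is a multiple of $e^{-x}$ on $J$, exceeds $M$ at $\ell$, and is at most $2M$. Hence $|J|<\log2$. Since $p(x_1)=0$, we have $e_J\le(\log2)D_J$, and so
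\[
T_J\le-\tfrac12D_J+\tfrac12e_J<0.
\]

\emph{Step 4: the inflow end.}
If $p_0=0$ or $k_0\ge1$, then $I^+<0$ follows at once from \eqref{I2}, \eqref{zeta} and \eqref{phat}. So let $p_0>0$ and $k_0<1$, and let $J$ be the component containing $0$.

The relation $m_0=k_0M$ means that $\zeta'_0=k_0\zeta_0$. Hence $\zeta=\zeta_0(\cosh x+k_0\sinh x)$ on $J$, and there
\[
\zeta-U\zeta'\ge\zeta-\zeta'=(1-k_0)\zeta_0e^{-x}\ge\theta e^{-x},\qquad\theta:=(1-k_0)\min\{\zeta_0,p_0\}.
\]
We claim that
\begin{equation}\label{gain}
\tfrac12(D_J+k_1e_J)+\int_J(\zeta-U\zeta')p\ge\tfrac12\theta p_0.
\end{equation}
We may assume that $\theta>0$. Then $e_J\le k_1e_J$, because if $\ell\in J$, we have $\zeta'_\ell>0$ and \eqref{end} forces $k_1>1$. Integration by parts and the Cauchy-Schwarz inequality give
\[
p_0=\int_Jpe^{-x}+p(x_2)e^{-x_2}-\int_Jp'e^{-x}\le\int_Jpe^{-x}+(D_J+e_J)^{1/2}.
\]
Multiply by $\theta$, and use Young's inequality and $\theta^2\le\theta p_0$. This yields \eqref{gain}.

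Finally, $k_0M\ge(1-k_0)|a|$ because $k_0\ge|a|$. So \eqref{phat} gives $\frac12\theta+k_0M\ge\frac12(1-k_0)\hat p$. Combining this with \eqref{I2}, \eqref{TJ} and \eqref{gain}, we arrive at
\[
I^+\le-k_0p_0^2-\frac{1-k_0}2\hat p^2+\Big(\frac12+\frac{k_0}3\Big)\hat p^2\le-\frac{k_0}6p_0^2<0.\qedhere
\]
\end{proof}

\subsection{Exponential decay}
\begin{theorem}\label{thm:stab}
Let $\mu,\nu>0$, $a=1+w_d\in\mathbb R$ and $k_0,k_1>|a|/\nu$. Set
\[
k_*=\min\{1,k_0,k_1\},\qquad\alpha=\frac{\nu k_*}{2(1+\mu k_*)}.
\]
For every $R_0>0$, there is a constant $C=C(\mu,\nu,a,k_0,k_1,R_0)$ such that each solution of \eqref{weak} with $\norm{w_0}_1\le R_0$ is global and satisfies
\begin{equation}\label{decay}
\norm{w(\cdot,t)}_1+|v_0(t)|+|v_1(t)|\le Ce^{-\alpha t}\norm{w_0}_1,\qquad t\ge0,
\end{equation}
where $v_0,v_1$ are given by \eqref{lin}. If also $w_0\in H^2$, then $\norm{w(\cdot,t)}_2\le Ce^{-\alpha t}\norm{w_0}_2$.
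\end{theorem}
\begin{proof}
Let $\mathcal B$ contain all the data in question. We first show, in the scaled units, that $\Omega=\{0\}$.

Let $|a|\ge1$. By Lemma \ref{lem:inflow}, every $w\in\Omega$ satisfies
\[
\frac a2+\frac{w(0)}3=\frac a6+\frac{y(0)}3\le\frac56k_0.
\]
By reflection, $-\frac a2-\frac13w(\ell)\le\frac56k_1$. Hence \eqref{energy} gives $\frac{d}{dt}\cE(w,w)\le-\frac13\cA(w,w)$ on $\Omega$. By Lemma \ref{lem:omega}, $\cA(w,w)=0$ at a maximum point of $\cE(w,w)$ on $\Omega$. So $\Omega=\{0\}$.

Let $|a|<1$. By Lemmas \ref{lem:K} and \ref{lem:dist}, $|y|\le1$ on $\Omega$, and
\[
N=\sup_{w\in\Omega}\max_{[0,\ell]}\big(|w|+|w_x|\big)<\infty.
\]
Apply \eqref{duh} to a solution defined on $\mathbb R$ with values in $\Omega$, and let the initial time tend to $-\infty$. We obtain
\[
w(\cdot,t)=Gf,\qquad f=\int_{-\infty}^te^{s-t}(w-yw_x)(\cdot,s)\,ds,\qquad|f|\le N.
\]
Thus every point of $\Omega$ belongs to $K_N$ and has $m_0=m_1=0$. Lemma \ref{lem:K} gives $N\le\vartheta N$. So again $\Omega=\{0\}$.

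We now return to the original units. Since $\Omega$ attracts $\mathcal B$, there is a time $T$, the same for all the data, such that $|w(i,t)|\le\frac32(\nu k_i-|a|)$ for $t\ge T$ and $i=0,1$. Then \eqref{energy} yields
\[
\frac{d}{dt}\cE(w,w)+\nu\cA(w,w)\le0,\qquad t\ge T.
\]
The Poincar\'e inequality $\norm w^2\le w^2(0)+w^2(1)+\norm{w_x}^2$ implies $\cE(w,w)\le(\mu+k_*^{-1})\cA(w,w)$. Hence $\cE(w,w)$ decays at the rate $2\alpha$ for $t\ge T$. On $[0,T]$, Theorem \ref{thm:bdd} and \eqref{energy} give $\frac{d}{dt}\cE(w,w)\le C\cE(w,w)$. This proves \eqref{decay}.

In the original units, the exponential factors in \eqref{duh} have the rate $\nu/\mu>\alpha$. Since $G$ is bounded from $L^2$ to $H^2$, the $H^2$ estimate follows from \eqref{decay}.
\end{proof}

\begin{remark}\rm
The linear part of \eqref{cubic} has the gains $k_i=(1+w_d+c_i)/\nu$. These satisfy the hypothesis of Theorem \ref{thm:stab} for all $w_d\ge0$ and $c_i>0$. For them,
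\[
\alpha=\frac12\min\Big\{\frac{\nu}{1+\mu},\ \frac{\nu(1+w_d+c_i)}{\nu+\mu(1+w_d+c_i)}\ (i=0,1)\Big\},
\]
which is no smaller than the rate obtained in \cite{kp} with the cubic terms.
\end{remark}

\begin{remark}\label{rem:unst}\rm
Positive gains give boundedness, but not always stability. Fix $\ell$ and $0<k_0<k_1$. The linearization at zero is $w_t=a\mathcal Tw+(G-I)w$, where $\mathcal Tv=-Gv'$ is compact on $H^1$. Trying combinations of $e^{\rho x}$ and $e^{-x/\rho}$, we see that $(\rho-1/\rho)^{-1}$ is an eigenvalue of $\mathcal T$ whenever $\rho\in\mathbb C$ is large and
\[
e^{\ell(\rho+1/\rho)}=-\frac{(\rho-k_0)(k_1-1/\rho)}{(\rho+k_1)(k_0+1/\rho)}.
\]
By Hurwitz's theorem, there are roots $\rho=\ell^{-1}\big(\log(k_1/k_0)+(2j+1)\pi\mathrm i\big)+o(1)$ as $j\to\infty$. Hence $\mathcal T$ has an isolated eigenvalue with positive real part. For large $a$, so does $\mathcal T+a^{-1}(G-I)$. Then zero is linearly unstable, and \eqref{decay} fails.
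\end{remark}

\section{Conclusion}
We have shown that the linear part of the laws \eqref{cubic} already stabilizes the BBM-B equation globally, for all $\mu,\nu>0$. For compatible $H^2$ data, global existence and boundedness need no feedback at all. The following points are not settled here.
\begin{itemize}
\item The constant in \eqref{decay} comes from a compactness argument. We do not estimate its growth in $R_0$, and we do not claim that it is uniform as $\mu\to0$.
\item We do not know the smallest gains that give global stabilization, or whether the uncontrolled problem is globally solvable for all $H^1$ data.
\item Our test functions do not belong to the finite element space of \cite{kp}. The proof therefore does not decide whether the cubic terms can be deleted from the semidiscrete scheme on a fixed mesh.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{bk} A. Balogh and M. Krstic, \emph{Burgers' equation with nonlinear boundary feedback: $H^1$ stability, well-posedness and simulation}, Math. Probl. Eng. 6 (2000), 189--200.
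\bibitem{barg} V. Bargmann, \emph{On the number of bound states in a central field of force}, Proc. Nat. Acad. Sci. USA 38 (1952), 961--966.
\bibitem{bbm} T. B. Benjamin, J. L. Bona and J. J. Mahony, \emph{Model equations for long waves in nonlinear dispersive systems}, Philos. Trans. Roy. Soc. London Ser. A 272 (1972), 47--78.
\bibitem{bgs} C. I. Byrnes, D. S. Gilliam and V. I. Shubov, \emph{On the global dynamics of a controlled viscous Burgers' equation}, J. Dynam. Control Systems 4 (1998), 457--519.
\bibitem{cgn} R. de A. Capistrano-Filho, V. H. Gonzalez Martinez and A. C. do Nascimento, \emph{Unique continuation for the periodic Benjamin-Bona-Mahony equation}, arXiv:2609.36204.
\bibitem{ej} B. Efron and I. M. Johnstone, \emph{Fisher's information in terms of the hazard rate}, Ann. Statist. 18 (1990), 38--62.
\bibitem{hfa} A. Hasan, B. Foss and O. M. Aamo, \emph{Boundary control of long waves in nonlinear dispersive systems}, Proc. Australian Control Conference, 2011.
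\bibitem{ky} M. O. Korpusov and E. V. Yushkov, \emph{Local solvability and blow-up for Benjamin-Bona-Mahony-Burgers, Rosenau-Burgers and Korteweg-de Vries-Benjamin-Bona-Mahony equations}, Electron. J. Differential Equations 2014, No. 69, 1--16.
\bibitem{krstic} M. Krstic, \emph{On global stabilization of Burgers' equation by boundary control}, Systems Control Lett. 37 (1999), 123--141.
\bibitem{kp} S. Kundu and A. K. Pani, \emph{Global stabilization of BBM-Burgers' type equations by nonlinear boundary feedback control laws: theory and finite element error analysis}, arXiv:1812.02084.
\bibitem{ls} C. Li and M. Stanislavova, \emph{Global stability of the traveling kinks of the BBM-Burgers equation}, arXiv:2612.45220.
\bibitem{lucier} B. J. Lucier, \emph{On Sobolev regularizations of hyperbolic conservation laws}, Comm. Partial Differential Equations 10 (1985), 1--28.
\bibitem{lmt} H. V. Ly, K. D. Mease and E. S. Titi, \emph{Distributed and boundary control of the viscous Burgers' equation}, Numer. Funct. Anal. Optim. 18 (1997), 143--188.
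\bibitem{rosier} L. Rosier, \emph{On the Benjamin-Bona-Mahony equation with a localized damping}, J. Math. Study 49 (2016), 195--204.
\bibitem{rz} L. Rosier and B.-Y. Zhang, \emph{Unique continuation property and control for the Benjamin-Bona-Mahony equation on a periodic domain}, J. Differential Equations 254 (2013), 141--178.
\bibitem{sk} S. P. Singh and S. Kundu, \emph{Finite element theta schemes for the viscous Burgers' equation with nonlinear Neumann boundary feedback control}, arXiv:2602.01315.
\bibitem{temam} R. Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed., Springer, 1997.
\end{thebibliography}
\end{document}
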